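# A worst-case trade-off between factors and predictors in integrative survival analysis under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival data from several populations can be analyzed jointly by maximizing a Cox partial likelihood over coefficient matrices that are low-rank and row-sparse. Under either constraint alone, well-conditioned problems can be solved efficiently once the constraint is relaxed by a constant factor. We show that, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), this fails for the two constraints together. No polynomial-time algorithm using $O(k)$ predictors and $o(k)$ factors can always attain a constant fraction of the log-likelihood gain of the best *one-factor* model on $k$ predictors. This worst-case bound is sharp in order. It holds with condition number arbitrarily close to one and with $O(\log p)$ populations, where $p$ is the number of candidate predictors. For bounded condition numbers, we also give an algorithm that nearly attains this gain with $r\gtrsim\sqrt k$ factors and $s\gtrsim k$ predictors, at a cost of $p^{O(1+k^2/(rs))}$ times a polynomial. An unconditional bound for low-degree polynomial tests gives evidence, though not a proof, that this exponent is optimal.

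**Keywords:** Cox proportional hazards model, hardness of approximation, iterative hard thresholding, reduced-rank regression, sparse principal components, variable selection.

## 1 Introduction

A pan-cancer survival model is easiest to interpret when it uses few predictors and combines them into few factors. Molstad and Patra (2023) obtain such models by imposing two constraints on a partial likelihood. They compute their estimator with a penalty method. They also suggest iterative hard thresholding (Jain et al., 2014) as an alternative, noting that it needs a projection onto both constraints at once. In this article, we ask how much any algorithm can guarantee for their problem.

Suppose that in population $j\in[J]=\{1,\dots,J\}$, a subject with predictors $x\in\mathbb R^p$ has hazard

$$h_{(j)}(y\mid x)=h_{(j)0}(y)\exp(x^\top b_{*(j)}).\tag{1}$$

For $B=(b_{(1)},\dots,b_{(J)})\in\mathbb R^{p\times J}$, the partial log-likelihood is

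$$\mathcal L(B)=\sum_{j=1}^J\sum_{i=1}^{n_{(j)}}\delta_{(j)i}\Big[x_{(j)i}^\top b_{(j)}-\log\sum_{l\in\mathcal R_{(j)i}}\exp(x_{(j)l}^\top b_{(j)})\Big],$$

where $\delta_{(j)i}$ is the event indicator and $\mathcal R_{(j)i}$ is the risk set. The estimator of Molstad and Patra minimizes

$$F(B)=-\mathcal L(B)+\mu\|B\|^2\quad\text{over}\quad\mathcal M_{r,s}=\{B:\operatorname{rank}(B)\le r,\ B\text{ has at most }s\text{ nonzero rows}\}.\tag{2}$$

A member of $\mathcal M_{r,s}$ describes $r$ factors built from $s$ predictors.

The usual theory of hard thresholding lets the algorithm fit a model a constant factor larger than the model it competes with. One might therefore hope to match the best member of $\mathcal M_{1,k}$ with $O(1)$ factors and $O(k)$ predictors. Our main result, Theorem 1, shows that under randomized Gap-ETH a polynomial-time algorithm with $O(k)$ predictors needs $\Omega(k)$ factors in the worst case. Every matrix with $O(k)$ nonzero rows has rank $O(k)$. Up to constants, then, the best available guarantee is the one obtained by discarding the rank constraint.

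We also quantify the price of using fewer factors. Under the same hypothesis, reducing the rank to $k/R$, for large $R$, requires more than $kR^c$ predictors. Here $c>0$ depends on the exponent of the running time. Conversely, Proposition 1 shows that $O(k/R)$ factors and $O(kR)$ predictors suffice for well-conditioned data when $R\le\sqrt k$. Theorem 2 supports the optimality of the latter trade-off, for a restricted class of procedures.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, and $P_V$ is the orthogonal projection onto a subspace $V$. The rows of a matrix $Z$ are $z_1,\dots,z_p$. The matrix $\Pi_{T,V}Z$ has $i$th row $P_Vz_i$ for $i\in T$, and zero otherwise. Proofs are in the appendices.

## 2 Formulation

### 2.1 Approximation criterion

We measure a fit by its gain over the null model,

$$\mathcal G(B)=F(0)-F(B),\qquad \mathcal G_{r,s}=\sup_{B\in\mathcal M_{r,s}}\mathcal G(B).$$

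When $\mu=0$, $2\mathcal G(B)$ is the partial likelihood ratio statistic.

Collinearity can make variable selection hard by itself, so we exclude it. We call the data *$\kappa$-conditioned on $s'$ rows* if, for some $m>0$,

$$m\|\Delta\|^2\le\nabla^2F(B)[\Delta,\Delta]\le\kappa m\|\Delta\|^2\tag{3}$$

whenever $F(B)\le F(0)$ and $B,\Delta$ are supported on a common set of at most $s'$ rows. When $s'=p$, we simply say *$\kappa$-conditioned*. Algorithms may be given $m$ and $\kappa$.

The least squares counterpart of $\mathcal G_{r,s}$ is

$$H_{r,s}(Z)=\max_{|T|\le s,\ \dim V\le r}\|\Pi_{T,V}Z\|^2=\max_{X\in\mathcal M_{r,s}}\{2\langle Z,X\rangle-\|X\|^2\}.\tag{4}$$

Thus $H_{r,s}(Z)=\|Z\|^2-\operatorname{dist}(Z,\mathcal M_{r,s})^2$. It is also the largest sum of the top $r$ eigenvalues of the Gram matrix of at most $s$ rows. Every $X\in\mathcal M_{r,s}$ satisfies $\langle Z,X\rangle\le H_{r,s}(Z)^{1/2}\|X\|$.

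### 2.2 Related methods and bounds

Under restricted conditioning, iterative hard thresholding matches the best sparse fit, or the best low-rank fit, after the model size is multiplied by $O(\kappa^2)$ (Jain et al., 2014). Jain et al. (2016) treat group sparsity. Lin et al. (2026) study the necessary dependence on $\kappa$ for sparse least squares. The obstruction we find persists as $\kappa$ approaches one.

Exact projection onto $\mathcal M_{r,s}$ is NP-hard. Eisenmann et al. (2021) show that projecting onto the two constraints in turn approximates the distance within $\sqrt2$, but this gives no multiplicative guarantee for the gain. Approximations to the gain are called head projections (Hegde et al., 2015). For low-rank bisparse matrices, Foucart et al. (2019, Question 2) ask how much the support must be enlarged to compute one. We study the row-sparse problem and allow the rank to be enlarged freely as well.

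The closest lower bounds concern sparse principal component analysis, which is the computation of $H_{1,k}$. Chan et al. (2016) exclude every constant-factor approximation under the Small-Set Expansion Hypothesis. Berthet and Rigollet (2013) and Ding et al. (2024) study the associated testing problem. Tang et al. (2026) derive approximation lower bounds for sparse spectral and other norms from testing problems.

Such bounds transfer to our setting through $H_{r,s}\le r\lceil s/k\rceil H_{1,k}$. In particular, the theorem of Chan et al. excludes constant enlargements. However, Chan et al. also approximate $H_{1,k}$ within $\sqrt k$ in polynomial time. No improvement in the hardness of $H_{1,k}$ could therefore exclude ranks beyond order $\sqrt k$ by this route. Theorem 1 reaches order $k$.

## 3 Computation

We first describe what is achievable, against a benchmark $\mathcal M_{r_0,k}$ of any rank $r_0$. Suppose that the gradient has a large component in this set. Then either a few of its rows are long, or the span of a few rows captures part of many others. The first case can be exploited with few predictors, and the second with few factors. Algorithm 1 chooses between them.

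> **Algorithm 1.** Gradient descent on a growing model
>
> **Inputs:** positive integers $r_0,k,t,\ell$; constants $\kappa,m$; tolerance $\epsilon\in(0,1)$.
>
> Set $w=1+\lceil r_0t/\ell\rceil$, $B=0$, $T=\emptyset$ and $V=\{0\}$. Perform $\lceil3\kappa\log(1/\epsilon)\rceil$ rounds. A round makes $w$ passes through the steps below, but ends early after any pass that uses 3(a).
>
> 1. Compute $Z=-\nabla F(B)$. Let $T_1$ index its $\lceil k/t\rceil$ longest rows, let $V_1$ be their span, and set $E_1=\|\Pi_{T_1,V_1}Z\|^2$.
> 2. Maximize $E_2=\|\Pi_{T_2,V_2}Z\|^2$ over sets $T_2$ with $|T_2|\le k$ and spans $V_2$ of at most $\ell$ rows of $Z$.
> 3. (a) If $E_1\ge wE_2$, replace $(T,V)$ by $(T\cup T_1,V+V_1)$. (b) Otherwise, replace it by $(T\cup T_2,V+V_2)$.
> 4. Replace $B$ by $B+(\kappa m)^{-1}\Pi_{T,V}Z$.

Step 2 examines at most $p^\ell$ spans. For each, the best $T_2$ is found by sorting.

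**Proposition 1.** *Let $C=14r_0\lceil3\kappa\log(1/\epsilon)\rceil$, $r\ge C\sqrt k$ and $s\ge Ck$. Suppose that the data are $\kappa$-conditioned on $s+k$ rows. With*

$$t=\lceil Ck/r\rceil,\qquad \ell=\lceil Ckt/s\rceil\le2+\frac{C^2k^2}{rs},$$

*Algorithm 1 returns $\widehat B\in\mathcal M_{r,s}$ with $\mathcal G(\widehat B)\ge(1-\epsilon)\mathcal G_{r_0,k}$. It makes at most $Ck$ passes. Each uses one gradient evaluation and $p^\ell\operatorname{poly}(p,J)$ real arithmetic operations.*

For fixed $r_0,\kappa,\epsilon$ and $(r,s)$ in this range, the cost is polynomial whenever $rs=\Omega(k^2)$. The two cases in Step 3 extend the diagonal and column rules of Chan et al. (2016). Our analysis combines them with the sampling argument of Frieze et al. (2004) and a greedy descent argument in the style of Shalev-Shwartz et al. (2010).

## 4 Lower bounds

### 4.1 Arbitrary algorithms

We assume randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following form.

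**(H)** There are constants $\delta,\epsilon_0,d_0>0$ with the following property. Consider 3-CNF formulas on $N$ variables, each variable occurring in at most $d_0$ clauses. No randomized algorithm running in time $O(e^{\delta N})$ distinguishes, with probability at least $2/3$, satisfiable formulas from those in which every assignment violates at least $\epsilon_0N$ clauses.

The hypothesis is often stated for formulas with $O(N)$ clauses. The bounded-occurrence form follows by the linear-size reduction of Papadimitriou and Yannakakis (1991).

**Theorem 1.** *Assume (H), and fix $\mu\ge0$ and $\kappa>1$. For every $a\ge1$, there are $c>0$ and $K<\infty$ such that the following holds. Let $k,r,s$ be positive integers with*

$$k/r\ge K,\qquad s\le k\,(k/r)^c.$$

*Then no randomized algorithm with running time $O(\text{input length}^{\,a})$ returns, with probability at least $2/3$ on every $\kappa$-conditioned dataset, a matrix*

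$$\widehat B\in\mathcal M_{r,s}\quad\text{with}\quad\mathcal G(\widehat B)\ge(r/k)^c\,\mathcal G_{1,k}.$$

*This remains true for uncensored data with predictors in $\{-1,1\}^p$ and $J=O(\log p)$. The constants in both $O(\cdot)$ terms may depend on $k,r,s$.*

In particular, let $s=O(k)$ and $r=o(k)$. Under (H), no algorithm attains a constant fraction of $\mathcal G_{1,k}$ in polynomial time, even if its running time may be multiplied by an arbitrary function of $k$. On the other hand, for large $k$, Proposition 1 allows $r$ to be any fixed positive fraction of $k$. Hence the order $k$ is sharp, and $K$ must depend on $a$.

The proof also applies directly to (4). In the same range, no algorithm with that running time can always find $X\in\mathcal M_{r,s}$ with $\|Z-X\|\le\operatorname{dist}(Z,\mathcal M_{1,k})$.

We comment briefly on the construction. We draw exponentially many Gaussian vectors, slightly more than are needed for a given spherical cap to contain many of them. We then discard the vectors that fail a test built from the formula. If the formula is satisfiable, the cap around a satisfying assignment stays populated. Otherwise, the span of any $d\le s$ retained vectors is close to only $O(d)$ retained vectors. This linear bound in $d$ is what controls ranks proportional to $k$, even after tensor powers are used to enlarge the gap.

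Reductions of exponential size are familiar from Manurangsi (2017) and Chalermsook et al. (2017). The test uses classical unbiased estimation of a function of a normal mean (Stefanski, 1989).

The resulting datasets are samples from (1) with independent predictors and constant baseline hazards. Their generating coefficient matrices are not required to satisfy the constraints. Theorem 1 is therefore about solving (2). It does not assert that estimation is hard when the constraints hold exactly.

### 4.2 Low-degree polynomials

The exponent $c$ in Theorem 1 is small, whereas Proposition 1 corresponds to $s\asymp k(k/r)$. To examine this gap, let $G$ be a $p\times J$ standard Gaussian matrix and consider

$$\mathbb P_0:\ Z=G,\qquad\qquad\mathbb P_1:\ Z=\theta\,1_Sv^\top+G.$$

Here $S$ is a uniform $k$-subset of $[p]$, $v$ is uniform on $\{-1,1\}^J$, and $S,v,G$ are independent. The signal now lies exactly in $\mathcal M_{1,k}$.

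**Theorem 2.** *Fix positive integers $k,r,s$ and $\rho\in(0,1]$. Set $\theta^2=8r/(\rho k)$ and $p=\lceil e^{rJ/(8s)}\rceil$, and let $J\to\infty$.*

*(i) With probability tending to one, $H_{r,s}(Z)\le4rJ$ under $\mathbb P_0$, and $\rho H_{1,k}(Z)\ge7rJ$ under $\mathbb P_1$.*

*(ii) Uniformly over polynomials $f$ in the entries of $Z$ with*

$$\deg f\le\frac{\rho^2k^2}{512\,rs}\log p,$$

*we have $|\mathbb E_1f-\mathbb E_0f|\le o(1)\{\operatorname{Var}_0f\}^{1/2}$.*

By (i) and Lemma 1 below, an algorithm that attains $\rho\,\mathcal G_{1,k}$ within $\mathcal M_{r,s}$ on well-conditioned data distinguishes $\mathbb P_0$ from $\mathbb P_1$. By (ii), separating these distributions in mean and variance requires degree at least of order $k^2\log p/(rs)$, for fixed $\rho$. The coefficient $k^2/(rs)$ matches the exponent in Proposition 1.

Degree $O(\log p)$ is a common proxy for polynomial time (Kunisky et al., 2019). That proxy is a heuristic, so Theorem 2 is not a lower bound for all algorithms.

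## 5 Discussion

Under (H), the difficulty of projection noted by Molstad and Patra cannot be avoided by changing the algorithm or by moderately enlarging the model. A polynomial-time guarantee with few factors and $O(k)$ predictors must use something beyond conditioning, such as a small number of populations or a strong signal in a correctly specified model.

Two questions remain. We have not proved that $rs=\Omega(k^2)$ is necessary for arbitrary polynomial-time algorithms. We also do not know whether $rs=O(k^2)$ is attainable when $r$ is much smaller than $\sqrt k$.

## Appendix A. Proof of Proposition 1

*Size and cost.* The assumptions give $\ell\le t\le\lceil\sqrt k\rceil\le k$. Hence $w\le3r_0t/\ell$ and $t\le4k/t$. In one round, $\dim V$ grows by at most

$$\lceil k/t\rceil+\ell w\le14r_0k/t,$$

and $|T|$ grows by at most $k+kw\le4r_0kt/\ell$. Throughout the algorithm, therefore, $\dim V\le Ck/t\le r$ and $|T|\le Ckt/\ell\le s$. Every iterate satisfies $B=\Pi_{T,V}B$, so it lies in $\mathcal M_{r,s}$. The bound on the number of passes follows from $w\le3r_0k$.

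*One of the two candidates is large.* In a given pass, write $H=H_{r_0,k}(Z)$. We claim that

$$\max(E_1,wE_2)\ge H.\tag{5}$$

Assume $H>0$. Let $Z_S$ be a submatrix of at most $k$ nonzero rows attaining $H$. Let $U$, with rows $u_i$, contain its leading left singular vectors, at most $r_0$ in number, so that $W=U^\top Z_S=\sum_{i\in S}u_iz_i^\top$ has $\|W\|^2=H$. Splitting $S$ into $t$ sets of size at most $\lceil k/t\rceil$ shows that $\|Z_S\|^2\le tE_1$.

Draw $\ell$ independent indices from $S$ with probabilities $\pi_i=\|z_i\|^2/\|Z_S\|^2$. Let $\widehat W$ be the average of the corresponding matrices $u_iz_i^\top/\pi_i$. Then

$$\mathbb E\widehat W=W,\qquad\mathbb E\|\widehat W\|^2\le H+r_0\|Z_S\|^2/\ell.$$

The rows of $U\widehat W$ lie in the span of the sampled rows. Thus $\langle W,\widehat W\rangle=\langle Z_S,U\widehat W\rangle\le E_2^{1/2}\|\widehat W\|$. Taking expectations gives

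$$H^2\le E_2(H+r_0tE_1/\ell).$$

If $E_1<H$, this implies $H\le wE_2$, which proves (5).

*Descent.* Write $\Pi=\Pi_{T,V}$ after Step 3, and put $\Delta=\Pi Z$. By (5), $H\le\nu\|\Delta\|^2$, where $\nu=1$ in case (a) and $\nu=w$ in case (b).

Suppose inductively that $F(B)\le F(0)$. The function $u\mapsto F(B+u\Delta)$ has derivative $-\|\Delta\|^2$ at zero. Its second derivative is at most $\kappa m\|\Delta\|^2$ as long as its value is at most $F(0)$. It is therefore nonincreasing on $[0,(\kappa m)^{-1}]$, and Step 4 lowers $F$ by at least $\|\Delta\|^2/(2\kappa m)$.

Take any $Y\in\mathcal M_{r_0,k}$ with $F(Y)\le F(0)$. The decomposition $Y-B=(\Pi Y-B)+(Y-\Pi Y)$ is orthogonal, and $Y-\Pi Y\in\mathcal M_{2r_0,k}$. Since $H_{2r_0,k}(Z)\le2H$,

$$\langle Z,Y-B\rangle\le(\|\Delta\|^2+2H)^{1/2}\|Y-B\|.$$

By convexity of $F$, (3) applies on the segment from $B$ to $Y$. Consequently,

$$F(B)-F(Y)\le\langle Z,Y-B\rangle-\frac m2\|Y-B\|^2\le\frac{\|\Delta\|^2+2H}{2m}\le\frac{3\nu\|\Delta\|^2}{2m}.$$

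Each pass thus multiplies the positive part of $F(B)-F(Y)$ by at most $1-1/(3\kappa\nu)$, and each round multiplies it by at most $e^{-1/(3\kappa)}$. Its initial value is $\mathcal G(Y)$, so $\mathcal G(\widehat B)\ge(1-\epsilon)\mathcal G(Y)$. ∎

## Appendix B. From matrices to survival data

**Lemma 1.** *Fix $\mu\ge0$ and $\kappa>1$. Let $Z\in\mathbb R^{p\times J}$ with $J\le p$ and $\|Z\|\le p$. Set $\eta=p^{-10}$, $n=p^{32}$ and $\tau=n\eta^2/2$. Draw $n$ uncensored subjects per population from (1), with $B_*=\eta Z$, unit baseline hazards, and predictors uniform on $\{-1,1\}^p$. With probability tending to one as $p\to\infty$, uniformly in $Z$, the data are $\kappa$-conditioned with $m=n(1-2p^{-5})$, and*

$$|\mathcal G_{r,s}/\tau-H_{r,s}(Z)|\le1\quad\text{for all }r,s.$$

*Proof.* On the ball $\mathcal B=\{B:\|B\|\le4p\eta\}$, all linear predictors are at most $\varrho=4p^{-17/2}$ in absolute value. The observed information $D_j(b)$ of population $j$ is a sum of weighted covariance matrices, one for each risk set. On $\mathcal B$, the weights are within factors $e^{\pm2\varrho}$ of uniform weights. A variance is the minimum over centers of a weighted mean square, so

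$$e^{-2\varrho}D_j(0)\preceq D_j(b)\preceq e^{2\varrho}D_j(0).$$

Fix a subject $i$ in population $j$. Condition on its predictors, its failure time $y_i$, and the index set $\mathcal R_i$. The other predictors in this risk set are then independent, with mass function proportional to $\exp(-y_ie^{x^\top b_{*(j)}})$. This mass function is at least $e^{-3\varrho y_i}$ times the uniform one, so their total variation distance is at most $3\varrho y_i$.

Each entry of the unweighted risk-set covariance therefore differs from that of $I_p$ by $O(\varrho y_i+|\mathcal R_i|^{-1/2})$ in conditional mean absolute value. We have $\mathbb Ey_i\le e^\varrho$ and $\sum_i|\mathcal R_i|^{-1/2}\le2\sqrt n$. Summing over entries and populations gives

$$\mathbb E\sum_j\|D_j(0)/n-I_p\|_{\rm op}=O\{p^3(\varrho+n^{-1/2})\}=O(p^{-11/2}).$$

By Markov's inequality, with probability tending to one, the Hessians of $-\mathcal L/n$ and $F/n$ are within $2p^{-5}$ of the identity in operator norm throughout $\mathcal B$.

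Given the predictors, each coordinate of the score at $B_*$ is a sum of $n$ martingale differences, taken in order of failure. Each has conditional variance at most one. Thus $\mathbb E\|\nabla\mathcal L(B_*)\|^2\le np^2$, and $\|\nabla\mathcal L(B_*)\|\le p^2\sqrt n=n\eta p^{-4}$ with probability tending to one.

On these two events, integrating the Hessian from $B_*$ to zero gives $\|\nabla\mathcal L(0)-n\eta Z\|\le3n\eta p^{-4}$. Taylor's theorem then yields, for $\|X\|\le4p$,

$$\big|\mathcal G(\eta X)/\tau-\{2\langle Z,X\rangle-\|X\|^2\}\big|\le6p^{-4}\|X\|+2p^{-5}\|X\|^2\le56p^{-3}.\tag{6}$$

When $\|X\|=4p$, the expression in braces is at most $-8p^2$. Concavity of $\mathcal G$ now implies $\{\mathcal G\ge0\}\subset\mathcal B$, which proves the conditioning claim for large $p$. The suprema defining $\mathcal G_{r,s}$ and (4) may both be restricted to $\|X\|\le4p$, so (6) proves the remaining claim. ∎

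## Appendix C. Proof of Theorem 1

We use Gaussian concentration in its standard form. If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, each tail of $f(g)-\mathbb Ef(g)$ beyond $u$ has probability at most $e^{-u^2/(2L^2)}$.

### C.1 Spread families

Let $0<\beta\le1/2$ and $M\ge1$. Call a finite family of unit vectors *$(\beta,M,s)$-spread* if, for each $d\in[s]$ and any $d$ members, at most $Md$ members have squared projection greater than $\beta$ on their span.

**Lemma 2.** *Let $(u_i)$ be $(\beta,M,s)$-spread, and let the nonzero rows of $Z$ be the tensor powers $u_i^{\otimes q}$, where $q\ge1$. Then, for every $r$,*

$$H_{r,s}(Z)\le4\beta^qs+2r\lceil Mq\log(1/\beta)\rceil.$$

*Proof.* Put $b=\beta^q$. Call a sequence of the $u_i$ *good* if each term has squared projection at most $\beta$ on the span of its predecessors.

Let $T'$ be a nonempty subfamily of size at most $s$, and choose a maximal good sequence in it, of length $d$. By maximality, every member of $T'$ has squared projection greater than $\beta$ on the span of this sequence. Hence $d\ge|T'|/M$. Starting from any subfamily of size at most $s$, we can therefore remove at most $\lceil M\log(1/b)\rceil$ good sequences and leave at most $bs$ vectors.

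Consider one good sequence, of length $d$. If $W$ is the span of the predecessors of a term $u$, their tensor powers lie in $W^{\otimes q}$. The projection of $u^{\otimes q}$ on that space is $(P_Wu)^{\otimes q}$, whose squared norm is at most $b$. By Gram–Schmidt, the Gram matrix of the tensor powers has determinant at least $(1-b)^d$. Its trace is $d$, so its eigenvalues satisfy

$$\sum_{i=1}^d(\lambda_i-1-\log\lambda_i)\le-d\log(1-b)\le2db\log2.$$

Each summand is nonnegative and is at least $\lambda_i/2-\log2$. The largest $\min(r,d)$ eigenvalues therefore sum to at most $2r+3db$.

It follows that, for any subspace $V$ of dimension at most $r$, this sequence contributes at most $2r+3db$ to $\sum_i\|P_Vu_i^{\otimes q}\|^2$. Each leftover vector contributes at most one. Adding the contributions proves the lemma. ∎

### C.2 A Gaussian sample filtered by a formula

Fix $\theta\in(0,1]$, and put $\omega=\pi/(2\theta)$ and $\psi(y)=e^{\omega^2/2}\sin(\omega y)$. For a standard normal $g$, we have $\mathbb E\psi(u+g)=\sin(\omega u)$.

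Take a formula as in (H). We may assume that the variables within each clause are distinct. Let $e_{Al}\in\{-1,1\}$ be the sign of variable $l$ in clause $A$, and define

$$\Phi(x)=\sum_{\text{clauses }A}\ \prod_{l\in A}\frac{1-e_{Al}\psi(x_l)}2,\qquad x\in\mathbb R^N.$$

Every partial derivative of $\Phi$ is bounded by $\Lambda=d_0\omega e^{3\omega^2/2}$, so $\Phi$ is $\Lambda\sqrt N$-Lipschitz.

For $g\sim{\rm N}(0,I_N)$, the quantity $\mathbb E\Phi(u+g)$ is the expected number of clauses violated by independent signs with means $\sin(\omega u_l)$. If $\sigma\in\{-1,1\}^N$ satisfies the formula, then

$$\mathbb E\Phi(\theta\sigma+g)=0.\tag{7}$$

If every assignment violates at least $\epsilon_0N$ clauses, then

$$\mathbb E\Phi(u+g)\ge\epsilon_0N\quad\text{for every }u\in\mathbb R^N.\tag{8}$$

Fix $0<\gamma\le\min\{\epsilon_0^2/(32\Lambda^2),\theta^2/2\}$, and set

$$\alpha=\frac{\theta^2-\gamma/2}{1+\theta^2},\qquad\beta=\frac{\theta^2-\gamma}{1+\theta^2},\qquad\xi=\frac\gamma{8\theta^2},\qquad M=1+\lceil2/\xi\rceil.$$

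Then $0<\beta<\alpha<1/2$. None of these constants depends on $k,r,s$ or $N$.

Draw $p=\lceil\exp\{(\theta^2/2+\gamma/4)N\}\rceil$ independent vectors $x_i\sim{\rm N}(0,I_N)$. Retain those in

$$\mathcal T=\{x:\ \Phi(x)\le\epsilon_0N/2,\ \ \|x\|^2\ge(1+\theta^2)N-N^{2/3}\},$$

and put $u_i=x_i/\|x_i\|$ for each retained vector.

**Lemma 3.** *Fix $k$ and $s$. The following statements hold with probability tending to one as $N\to\infty$, uniformly over formulas.*

*(i) If $\sigma$ is a given satisfying assignment, at least $k$ retained vectors have $\langle u_i,\sigma/\sqrt N\rangle^2\ge\alpha$.*

*(ii) If every assignment violates at least $\epsilon_0N$ clauses, the retained family is $(\beta,M,s)$-spread.*

*Proof.* (i) Let $\mathbb P={\rm N}(0,I_N)$ and $\mathbb Q={\rm N}(\theta\sigma,I_N)$. Under $\mathbb Q$, (7) and concentration give $\Phi(x)=O_P(\sqrt N)$. Also $\|x\|^2=(1+\theta^2)N+O_P(\sqrt N)$ and $\langle\sigma,x\rangle=\theta N+O_P(\sqrt N)$. Hence the event

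$$\mathcal E=\{x\in\mathcal T:\ \langle\sigma,x\rangle^2\ge\alpha N\|x\|^2,\ \ \langle\sigma,x\rangle\le\theta N+N^{2/3}\}$$

has $\mathbb Q(\mathcal E)\to1$. On this event,

$$\frac{d\mathbb P}{d\mathbb Q}=e^{-\theta\langle\sigma,x\rangle+\theta^2N/2}\ge e^{-\theta^2N/2-\theta N^{2/3}}.$$

The number of sample points in $\mathcal E$ is therefore binomial with mean at least $e^{\gamma N/4-o(N)}$. This proves (i).

(ii) Fix a subspace $W$ of dimension at most $s$. For any $u\in W$, (8) and the Lipschitz bound give

$$\mathbb E\Phi(u+P_{W^\perp}g)\ge\epsilon_0N-\Lambda\sqrt{Ns}\ge3\epsilon_0N/4$$

for large $N$. By concentration, $\Pr(u+P_{W^\perp}g\in\mathcal T)\le e^{-\gamma N}$, uniformly in $u$ and $W$.

If $x\in\mathcal T$ and $\|P_Wx\|^2>\beta\|x\|^2$, then $\|P_Wx\|^2>(\theta^2-\gamma)N-N^{2/3}$. Under $\mathbb P$, the vectors $P_Wx$ and $P_{W^\perp}x$ are independent, and $\|P_Wx\|^2$ is chi-squared with at most $s$ degrees of freedom. Conditioning on $P_Wx$ gives, for large $N$,

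$$\mathbb P\{x\in\mathcal T,\ \|P_Wx\|^2>\beta\|x\|^2\}\le e^{-(\theta^2-\gamma)N/2+o(N)}e^{-\gamma N}\le p^{-1-\xi}.\tag{9}$$

The last step uses $(1+\xi)(\theta^2/2+\gamma/4)\le\theta^2/2+3\gamma/8$.

If the family is not spread, then for some $d\le s$ there are $d$ sample points, with span $W$, and $(M-1)d$ other sample points in the event in (9). Condition on the first $d$ points and take a union bound over all indices. The probability is at most

$$\sum_{d=1}^sp^d\,p^{-\xi(M-1)d}\le\sum_{d\ge1}p^{-d}\to0.\qquad∎$$

### C.3 Completion of the proof

*Enlarging the gap.* Put $R=k/r$ and

$$q=\Big\lfloor\frac{\log R}{2\log(1/\alpha)}\Big\rfloor,\qquad c_1=\frac{\log(\alpha/\beta)}{2\log(1/\alpha)},\qquad c=\frac{\min(c_1,1)}3.$$

Let $Z'$ have $i$th row $u_i^{\otimes q}$ if $x_i$ is retained, and zero otherwise. Take $K$ large enough that $R\ge K$ implies $q\ge1$.

For a satisfiable formula, apply Lemma 3(i) with the direction $(\sigma/\sqrt N)^{\otimes q}$. With probability tending to one,

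$$H_{1,k}(Z')\ge h_1:=k\alpha^q.$$

In the other case of (H), Lemmas 2 and 3(ii) give, with probability tending to one,

$$H_{r,s}(Z')\le h_0:=4\beta^qs+2r\lceil Mq\log(1/\beta)\rceil.$$

We have $\alpha^q\ge R^{-1/2}$ and $(\beta/\alpha)^q\le(\alpha/\beta)R^{-c_1}$. Since $s\le kR^c$,

$$h_0/h_1\le4(\alpha/\beta)R^{-2c}+O(R^{-1/2}\log R),$$

with an implied constant independent of $k,r,s$. As $c\le1/3$, we can increase $K$ so that $h_1\ge4R^ch_0$ whenever $R\ge K$. Note also that $h_0\ge2$.

*Reducing the number of columns.* Set $\zeta=(k+s)^{-2}$. By the Johnson–Lindenstrauss lemma (Dasgupta and Gupta, 2003), a random linear map into $J=O(\zeta^{-2}\log p)$ dimensions preserves all inner products among $p$ vectors of norm at most one to within $\zeta$, with probability tending to one. Apply such a map to the rows of $Z'$ and call the result $Z$.

A sum of leading eigenvalues of a Gram matrix of order $d$ changes by at most $d^2\zeta$. Hence $H_{1,k}$ and $H_{r,s}$ each change by at most one. For large $N$, we also have $J\le p$ and $\|Z\|\le\sqrt{2p}\le p$.

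*Deciding the formula.* Generate survival data from $Z$ as in Lemma 1, and run an algorithm of the kind described in Theorem 1. With probability at least $2/3-o(1)$, a satisfiable formula gives

$$\mathcal G(\widehat B)/\tau\ge R^{-c}(h_1-2)\ge4h_0-2\ge h_0+4.$$

In the other case, with probability at least $2/3-o(1)$, we have $\mathcal G(\widehat B)/\tau\le h_0+2$. We can tell these outcomes apart using (6), since $\mathcal G<0$ outside $\mathcal B$. A constant number of repetitions raises the success probability above $2/3$.

*Precision and running time.* The construction needs only $\operatorname{poly}(N)$ bits of precision. Indeed, the proof of Lemma 3(i) is unchanged if $\mathcal E$ requires both inequalities in $\mathcal T$ to hold with slack one, and a subfamily of a spread family is spread. Points with less slack may therefore be discarded. Rounding $Z$ and sampling the survival data to sufficiently small inverse-polynomial error in $p$ changes the displayed bounds and probabilities by $o(1)$. Failure times may be recorded by their ranks.

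For fixed $k,r,s$, forming $Z$ takes time $p\operatorname{poly}(N)$. The survival data have length at most $p^{35}$ for large $N$. The whole procedure thus takes time $O(p^{A_0a})$ for an absolute constant $A_0$. Moreover, $p\le e^{\theta^2N}$ for large $N$. Choosing $\theta$ at the outset so that $A_0a\theta^2<\delta$ contradicts (H). This choice, and hence $c$ and $K$, depends only on $a$ and the constants in (H). ∎

## Appendix D. Proof of Theorem 2

(i) Fix a set $T$ of $s$ rows. The function $\max_{\dim V\le r}\|\Pi_{T,V}G\|$ is 1-Lipschitz in $G$. Its mean is at most $\sqrt r(\sqrt J+\sqrt s)$, because an $s\times J$ standard Gaussian matrix has expected operator norm at most $\sqrt J+\sqrt s$. Apply concentration with deviation $2\sqrt{s\log p}$ and take a union bound over $T$. With probability at least $1-p^{-s}$,

$$H_{r,s}(G)\le2r(\sqrt J+\sqrt s)^2+8s\log p=3rJ+o(J).$$

Under $\mathbb P_1$,

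$$H_{1,k}(Z)\ge\frac{\langle Z,1_Sv^\top\rangle^2}{kJ}=\{\theta\sqrt{kJ}+O_P(1)\}^2=\{8+o_P(1)\}\frac{rJ}\rho.$$

(ii) Put $L=\rho^2k^2/(512rs)$ and $D=\lfloor L\log p\rfloor$. Then $\theta^4J\le(\log p)/L$.

We use the following identity (Kunisky et al., 2019, Theorem 2.6). Suppose that a bounded random signal $X$ is observed in independent standard Gaussian noise. The projection of the likelihood ratio onto polynomials of degree at most $D$ has squared $L^2(\mathbb P_0)$ norm

$$\Gamma=\mathbb E\sum_{d=0}^D\frac{\langle X,X'\rangle^d}{d!},$$

where $X'$ is an independent copy of $X$. By Cauchy–Schwarz, $|\mathbb E_1f-\mathbb E_0f|^2\le(\Gamma-1)\operatorname{Var}_0f$. It therefore suffices to show that $\Gamma\to1$.

Here $\langle X,X'\rangle=\theta^2|S\cap S'|\,Y$, where $Y$ is an independent sum of $J$ uniform signs. Let $\Gamma_j=\sum_{d\le D}(j\theta^2)^d\mathbb EY^d/d!$. All moments of $Y$ are nonnegative, and $\mathbb Ee^{uY}\le e^{u^2J/2}$. For $1\le j\le L$,

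$$\Gamma_j\le e^{j^2\theta^4J/2}\le p^{j/2}.$$

For $j>L$, the inequality $\log x\le x/e$ gives

$$\Gamma_j\le(j/L)^D\,\mathbb Ee^{L\theta^2Y}\le p^{j/e}p^{L/2}\le p^{7j/8}.$$

Finally, $\Gamma_0=1$ and $\Pr(|S\cap S'|=j)\le(k^2/p)^j$. Hence

$$1\le\Gamma\le1+\sum_{j=1}^k(k^2p^{-1/8})^j\to1.\qquad∎$$
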